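# Identifiability of the Graph from the Limiting Solution of Multi-agent Systems under Rank-deficient Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strongly coupled multi-agent system follows a limiting solution, which is generated by its blended dynamics. When the positive semi-definite coupling matrices are singular and different, this limit can depend on the undirected graph. We determine exactly what it retains of the graph. For three or more agents whose coupling matrices are nonzero and singular, with kernels in general position, it retains either nothing or every edge weight up to a common factor. We then let many agents share a kernel. For rank-one couplings with at least three different kernels, every connected graph and almost all weights, the limit determines all weights between agents with different kernels, up to a common factor. Matching numbers give the dimension of the remaining ambiguity, counted among positive semi-definite Laplacians with a simple zero eigenvalue, negative weights allowed. In the same sense, two kernels never identify a graph with three or more agents, and we find the least number that does for almost all weights. Finally, when the coupling matrices multiply state differences, $r$ samples of a sufficiently rich analytic limiting solution, taken at almost any times, carry all this information for graphs of degree at most $r$. This holds for any number of agents and needs no knowledge of their vector fields.

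## 1. Introduction

We consider a network of $N\ge3$ agents governed by

$$\dot x_i=f_i(t,x_i)+kB_i\sum_{j\ne i}\alpha_{ij}(x_j-x_i),\qquad i\in\mathcal N,\tag{1a}$$

or by

$$\dot x_i=f_i(t,x_i)+k\sum_{j\ne i}\alpha_{ij}(B_jx_j-B_ix_i),\qquad i\in\mathcal N.\tag{1b}$$

Here $\mathcal N=\{1,\dots,N\}$, $x_i\in\mathbb R^n$, each $f_i$ is smooth, and each $B_i$ is symmetric and positive semi-definite. The numbers $\alpha_{ij}=\alpha_{ji}$ are the weights of a graph with Laplacian $\mathcal L$.

Lee and Shim (2020) proved that, as $k\to\infty$, the solution of (1) converges for $t>0$ to a *limiting solution* $\xi$. It is a linear image of the solution of a smaller system, the *blended dynamics*. They observed that the graph enters their formulas through one matrix, denoted there by $L$, and that it drops out when the $B_i$ are identical or positive definite. They treated this dependence as a difficulty for stability analysis. We ask instead how much of the graph can be recovered from the limit.

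**Definition 1.** A Laplacian is *admissible* if it is symmetric and positive semi-definite with kernel $\operatorname{im}(1_N)$. It is *ordinary* if, in addition, all its weights are nonnegative. For fixed $B_1,\dots,B_N$, two admissible Laplacians are *equivalent* if they give the same limiting solution for all vector fields and initial conditions. An admissible $\mathcal L$ is *identifiable* if it is equivalent only to its positive multiples.

The ordinary Laplacians are those of connected undirected graphs. A common factor can never be recovered, since $k$ absorbs it. Allowing negative weights strengthens our statements of uniqueness and weakens some statements of non-uniqueness; see Remark 2.

Our first result describes the equivalence classes for arbitrary $B_i$. It yields necessary and sufficient conditions for the limit to forget the graph, and for it to retain every graph. The second of these requires all the kernels $\ker B_i$ to differ, which is unusual in a large network. Our main result, Theorem 3, therefore treats agents that share a few kernels. For rank-one couplings, among others, three different kernels already reveal all weights between agents with different kernels, on every connected graph and for almost all weights. A matching condition decides whether the remaining weights are revealed too.

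Earlier work on strong coupling used a common coupling matrix (Kim et al., 2016; Panteley and Loría, 2017), for which the limit does not involve the graph. See also the survey of Lee and Shim (2021). In network reconstruction, synchronization is known to obstruct identification (Chen et al., 2009), and exact methods usually assume a model of the agents or apply inputs to them (Timme and Casadiego, 2014; van Waarde et al., 2021). Closest to our reconstruction step are Wai et al. (2016), who obtain linear equations for the weights from the steady states of an opinion model with stubborn agents, and Lampert et al. (2026), who use snapshots at relative equilibrium. In our setting the equations hold along the whole motion, whatever the $f_i$ are.

Theorem 3 is a generic statement of the type found in structural controllability (Lin, 1974; Menara et al., 2019) and network identifiability (Hendrickx et al., 2019). Those results concern matrices with freely chosen nonzero entries, up to symmetry. Here the relevant matrix is a rational function of a Laplacian, and we use factorization of spanning-tree polynomials instead. We know of no earlier study of the identifiability in Definition 1.

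Section 2 reduces the problem to linear algebra. Section 3 states the main theorems, and Section 4 discusses special cases. Section 5 gives applications to reconstruction, distributed estimation and design. The theorems are proved in the Appendix.

*Notation:* $1_N$ is the vector of ones, $\mathbf e_j$ is the $j$-th unit vector, and $\chi_K\in\mathbb R^N$ is the indicator of $K\subset\mathcal N$. We write $\mathcal Z_i=\ker B_i$, $\mathbf B=\operatorname{diag}(B_1,\dots,B_N)$, $\mathbf L=\mathcal L\otimes I_n$ and $F=\operatorname{col}(f_1,\dots,f_N)$. The synchronized states form the subspace $\mathcal S=\operatorname{im}(1_N\otimes I_n)$. Primes mark objects built from a second Laplacian $\mathcal L'$. Subspaces of $\mathbb R^n$ are *in general position* if the sum of every subfamily is direct or equals $\mathbb R^n$. "Almost all" refers to Lebesgue measure.

## 2. Linear Equations of the Slow Subspace

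### 2.1 Preliminaries

The following is assumed throughout.

**Assumption 1.** The Laplacians under consideration are admissible.

System (1a) reads $\dot x=F-k\mathbf{BL}x$, and (1b) reads $\dot x=F-k\mathbf{LB}x$. Lee and Shim (2020, Section 2) show that $\mathbf{BL}$ is similar to $\operatorname{diag}(0,Q)$ with $Q$ positive definite. Their argument uses only admissibility. Define the *slow subspace*

$$\mathcal V=\ker(\mathbf{BL}),$$

and let $\Pi$ be the projection onto $\mathcal V$ along $\operatorname{im}(\mathbf{BL})$. In the original coordinates, their limiting solution of (1a) is given by

$$\dot\xi=\Pi F(t,\xi),\qquad \xi(0^+)=\Pi x(0).\tag{2}$$

For (1b), $\Pi$ is replaced by $\Pi^T$. Convergence holds at every $t>0$ in the interval of existence of (2), by Tikhonov's theorem (Khalil, 2002, Theorem 11.1).

The linear relations among the kernels form a space that does not involve the graph:

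$$\mathcal Y=\Big\{\operatorname{col}(y_1,\dots,y_N):\ y_i\in\mathcal Z_i,\ \sum_i y_i=0\Big\}.$$

**Proposition 1.**

(i) $\mathbf L\mathcal V=\mathcal Y$ and $\dim\mathcal V=n+\dim\mathcal Y$.

(ii) For either (1a) or (1b), $\mathcal L$ and $\mathcal L'$ are equivalent if and only if $\mathcal V=\mathcal V'$, and this holds as soon as $\mathcal V\subset\mathcal V'$.

*Proof.* (i) The matrix $\mathbf L$ has kernel $\mathcal S$ and image $\{y:\sum_iy_i=0\}$. Moreover, $x\in\mathcal V$ means that $(\mathbf Lx)_i\in\mathcal Z_i$ for all $i$.

(ii) The image of $\mathbf{BL}$ is the orthogonal complement of $\ker(\mathbf{LB})=\{x:B_1x_1=\dots=B_Nx_N\}$, which does not depend on $\mathcal L$. Hence $\Pi$ and $\mathcal V$ determine each other. Equal projections give equal limiting solutions, and the converse follows by taking $F=0$. The last claim follows from (i). ∎

From now on, (1a) and (1b) need not be distinguished, except in Sections 5.1, 5.2 and 5.4.

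### 2.2 A Partition for Each Agent

**Proposition 2.** For each $j\in\mathcal N$ there is a unique partition $\mathcal P_j$ of $\mathcal N\setminus\{j\}$ such that $K\subset\mathcal N\setminus\{j\}$ is a union of cells if and only if

$$\Big(\sum_{i\in K}B_j\mathcal Z_i\Big)\cap\Big(\sum_{i\notin K\cup\{j\}}B_j\mathcal Z_i\Big)=\{0\}.\tag{3}$$

A vector $u\in\mathbb R^N$ satisfies $B_j\sum_iu_iy_i=0$ for all $y\in\mathcal Y$ if and only if it is constant on each cell of $\mathcal P_j$.

*Proof.* Let $\mathcal Y_j$ consist of the tuples $(v_i)_{i\ne j}$ with $v_i\in B_j\mathcal Z_i$ and $\sum_{i\ne j} v_i=0$. These are exactly the tuples $(B_jy_i)_{i\ne j}$ with $y\in\mathcal Y$. Indeed, if $v_i=B_jy_i$ with $y_i\in\mathcal Z_i$, then $y_j:=-\sum_{i\ne j}y_i$ lies in $\mathcal Z_j$.

The condition on $u$ therefore says that $(v_i)\mapsto(u_iv_i)$ maps $\mathcal Y_j$ into itself. The vectors $(u_i)_{i\ne j}$ with this property form a linear space that contains the constants and is closed under entrywise products. By polynomial interpolation, such a space consists of all vectors that are constant on the cells of some partition. It contains the indicator of $K$ exactly when $\sum_{i\in K}v_i=0$ for all $v\in\mathcal Y_j$, which is (3). ∎

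When the kernels are lines, the cells are the connected components of their matroid after contraction of $j$ (Oxley, 2011).

## 3. Information Retained by the Limiting Solution

Define

$$\mathcal R_j(\mathcal L)=\operatorname{span}\{\mathcal L\chi_K:K\in\mathcal P_j\}\subset\mathbb R^N.$$

This space contains the column $\mathcal L\mathbf e_j=-\sum_{K\in\mathcal P_j}\mathcal L\chi_K$. The limit retains these $N$ subspaces and nothing else.

**Theorem 1.** For arbitrary positive semi-definite $B_1,\dots,B_N$, the following are equivalent:

(i) $\mathcal L$ and $\mathcal L'$ are equivalent;

(ii) $\mathcal R_j(\mathcal L)=\mathcal R_j(\mathcal L')$ for all $j$;

(iii) $\mathcal L'\mathbf e_j\in\mathcal R_j(\mathcal L)$ for all $j$.

We now let kernels repeat. Two agents are of the same *kind* if their coupling matrices have the same kernel. Their vector fields may differ. Let $\mathcal C_1,\dots,\mathcal C_m$ be the kinds, and put $\chi_a=\chi_{\mathcal C_a}$ and $E_a=\operatorname{diag}(\chi_a)$.

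**Assumption 2.** We have $m\ge2$, and for each $j$, all agents whose kind differs from that of $j$ lie in one cell of $\mathcal P_j$.

**Remark 1.** If $m\ge2$ and every $B_i$ has rank one, Assumption 2 always holds. In that case $B_j\mathcal Z_i=\operatorname{im}B_j$ whenever $i$ and $j$ are of different kinds. Section 4.3 gives a sufficient condition for higher ranks.

Define

$$D=\sum_{a=1}^mE_a\mathcal LE_a,\qquad P=I_N-D^{-1}\mathcal L.\tag{4}$$

The matrix $D$ is positive definite, because its blocks are proper principal submatrices of $\mathcal L$. Let $\mathcal O\subset\mathbb R^N$ be the smallest subspace that contains $1_N$ and is invariant under $P,E_1,\dots,E_m$.

**Theorem 2.** Under Assumption 2, $\mathcal L$ and $\mathcal L'$ are equivalent if and only if $P=P'$. Moreover, $\mathcal L$ is identifiable if and only if $\mathcal O=\mathbb R^N$.

For an ordinary Laplacian, consider the random walk that moves along an edge with probability proportional to its weight. Then $P_{ij}$ is the probability that the walk from $i$ is at $j$ when it first leaves the kind of $i$. The condition $\mathcal O=\mathbb R^N$ says that the law of the sequence of visited kinds, with consecutive repetitions deleted, determines the initial distribution of the walk. This is an observability condition of the sort used for hidden Markov chains (Blackwell and Koopmans, 1957; Ito et al., 1992).

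For almost all weights, the condition can be read off the graph. Given a graph $\mathcal G=(\mathcal N,\mathcal E)$, let $d_a$ be $|\mathcal C_a|$ minus the size of a largest matching between $\mathcal C_a$ and its complement. Let $U_a$ be a matrix whose columns form a basis of

$$\mathcal U_a=\{u\in\mathbb R^N:\ u\text{ and }\mathcal Lu\text{ both vanish outside }\mathcal C_a\}.$$

**Theorem 3.** Suppose that Assumption 2 holds with $m\ge3$, and let $\mathcal G$ be connected. Then the following holds for all positive weights on $\mathcal E$ outside a proper algebraic set. We have $\dim\mathcal U_a=d_a$ for each $a$, and the Laplacians equivalent to $\mathcal L$ are exactly the admissible matrices

$$\mathcal L'=\gamma\mathcal L+\sum_{a=1}^m\mathcal LU_aX_aU_a^T\mathcal L,\qquad\gamma>0,\quad X_a=X_a^T\in\mathbb R^{d_a\times d_a}.\tag{5}$$

In particular:

(i) all weights between agents of different kinds, including the zero ones, are determined up to the common factor $\gamma$;

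(ii) the equivalence class has dimension $1+\sum_ad_a(d_a+1)/2$;

(iii) $\mathcal L$ is identifiable if and only if every kind can be matched into its complement along edges of $\mathcal G$.

There is no condition on the sizes of the kinds. Adding a single agent of a third kind to a large network of two kinds is enough for (i).

**Remark 2.** By Theorem 1(iii), equivalence classes are convex. Hence a non-identifiable Laplacian with all $\alpha_{ij}>0$ is equivalent to an *ordinary* Laplacian that is not its multiple. Similarly, suppose that $d_a>0$. Adding arbitrarily small positive weights to all pairs within $\mathcal C_a$ leaves $\mathcal U_a$ unchanged, and (5) with a small $X_a$ then gives ordinary equivalents. The admissible matrices (5) are equivalent to $\mathcal L$ for all weights, not only generic ones. For a fixed sparse graph, however, knowing that the weights are nonnegative may remove an ambiguity. We do not characterize when this happens.

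**Remark 3.** The exceptional weights cannot be included. On a cycle of four agents with kinds $1,2,1,3$, all $d_a$ vanish. Yet for unit weights, adding an edge between the two agents of kind $1$ does not change $P$.

## 4. Special Cases

### 4.1 Couplings That Erase the Graph

**Corollary 1.** All ordinary Laplacians are equivalent if and only if the subspaces $\mathcal Z_i/\mathcal Z_\cap$, $i\in\mathcal N$, are linearly independent, where $\mathcal Z_\cap=\bigcap_i\mathcal Z_i$.

*Proof.* As $\mathcal L'$ ranges over the Laplacians with all weights positive, $\mathcal L'\mathbf e_j$ fills an open subset of $1_N^\perp$. By Theorem 1, all ordinary Laplacians are therefore equivalent exactly when every $\mathcal P_j$ consists of singletons. By Proposition 2, this means that $y_i\in\mathcal Z_j$ for all $i,j$ and all $y\in\mathcal Y$. That is the stated independence. ∎

In the special cases of Lee and Shim (2020), all kernels coincide. Corollary 1 completes their list. A further example is $B_i=I_n-\mathbf e_i\mathbf e_i^T$ with $N\le n$.

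### 4.2 Couplings That Retain Every Graph

**Corollary 2.** If every $\mathcal P_j$ has a single cell, then every admissible Laplacian is identifiable. Otherwise there are two equivalent ordinary Laplacians that are not proportional.

*Proof.* In the first case, equivalence gives $\mathcal L'\mathbf e_j=s_j\mathcal L\mathbf e_j$ for some $s\in\mathbb R^N$. Summing over $j$ gives $\mathcal Ls=0$, so $s$ is constant.

Otherwise, let $K$ be one of several cells of some $\mathcal P_j$. Let $\mathcal L$ belong to the unit-weight star centered at $j$, and obtain $\mathcal L'$ by doubling the weights between $j$ and $K$. For $i\ne j$, the column $\mathcal L'\mathbf e_i$ is a multiple of $\mathcal L\mathbf e_i$. Also $\mathcal L'\mathbf e_j=\mathcal L\mathbf e_j-\mathcal L\chi_K$. Thus Theorem 1(iii) holds. ∎

### 4.3 Kernels in General Position

**Corollary 3.** Suppose that $\mathcal Z_1,\dots,\mathcal Z_N$ are in general position, with dimensions $1\le q_i\le n-1$. If $\sum_iq_i\le n$, all ordinary Laplacians are equivalent. If $\sum_iq_i>n$, every admissible Laplacian is identifiable.

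*Proof.* The first claim follows from Corollary 1. For the second, split $\mathcal N\setminus\{j\}$ into nonempty sets $K$ and $K'$. The two spaces in (3) lie in $\operatorname{im}B_j$, which has dimension $n-q_j$. Their dimensions are $\min\{n-q_j,\sum_Kq_i\}$ and $\min\{n-q_j,\sum_{K'}q_i\}$. These add up to more than $n-q_j$, so (3) fails. Corollary 2 applies. ∎

The same count verifies Assumption 2 when there are $m\ge3$ distinct kernels, nonzero and proper, in general position and of total dimension greater than $n$. In that case (3) cannot separate two agents of the same kind other than that of $j$, because they contribute the same nonzero subspace.

### 4.4 Two Kinds

Suppose that Assumption 2 holds with $m=2$. Since $P1_N=1_N$ and the diagonal blocks of $P$ vanish, $P$ exchanges $\chi_1$ and $\chi_2$. Hence $\dim\mathcal O=2<N$, and no Laplacian is identifiable. For example, the unit-weight cycle with kinds $1,2,1,2$ is equivalent to the complete graph on the same four agents.

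## 5. Applications

### 5.1 Reconstruction without a Model of the Agents

Definition 1 quantifies over all vector fields, but for (1a) one trajectory is usually enough. Since $\xi(t)\in\mathcal V$, the true weights solve the linear equations

$$B_j\sum_{i\ne j}\alpha'_{ji}\big(\xi_i(t_l)-\xi_j(t_l)\big)=0,\qquad j\in\mathcal N,\quad l=1,\dots,r,\tag{6}$$

for any sampling times $t_l$. These equations involve neither the $f_i$ nor derivatives of $\xi$. Call $\xi$ *rich* on an open interval $\mathcal I$ if it is real analytic there and its values, together with $\mathcal S$, span $\mathcal V$.

**Theorem 4.** Consider (1a) with arbitrary positive semi-definite $B_i$.

(i) Let $\xi$ be rich on $\mathcal I$. For almost all $(t_1,\dots,t_r)\in\mathcal I^r$, an admissible $\mathcal L'$ in which each agent has at most $r$ neighbors solves (6) if and only if it is equivalent to $\mathcal L$.

(ii) Let $g_i:\mathbb R\times\mathbb R^n\to\mathbb R^n$ be any real analytic maps, and let $f_i(t,x_i)=g_i(t,x_i)+A_ix_i$. For almost all $(A_1,\dots,A_N,x(0))$, the limiting solution is rich on every nonempty open subinterval of its interval of existence.

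Thus $r$ samples single out an identifiable graph, up to scale, among the graphs of degree at most $r$, however large $N$ is. The order of this count is right for rank-one couplings. Each sample then gives at most $N$ scalar equations, so an $r$-regular graph needs at least $r/2-1/N$ samples, even if its edge set is known.

For (1b), the limiting solution lies in $\ker(\mathbf{LB})$, which does not depend on the graph, so there is no analogue of (6).

### 5.2 Distributed State Estimation

In the observer of Lee and Shim (2020, Section 5.1), each node keeps an estimate $\hat\omega_i$ of the state $\omega$ of a linear plant. The errors $x_i=\hat\omega_i-\omega$ obey (1a), where $B_i$ is the orthogonal projection onto the undetectable subspace of sensor $i$. The blended dynamics is $\dot z_i=H_iz_i$, where $z_i$ is the component of the error in $\mathcal Z_i$ and $H_i$ is the local observer matrix.

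This blended dynamics does not involve the graph, but the limiting estimates do. Since $\hat\omega_i-\hat\omega_j=x_i-x_j$, anyone who sees the estimates and knows the $B_i$ can form (6).

Suppose that the undetectable subspaces are lines, at least three of them different, and that $\operatorname{diag}(H_1,\dots,H_N)$ has distinct eigenvalues. For almost all initial errors, $z(t)$ then spans its whole space, so $\xi$ is rich (see Appendix A.4). By Theorems 3 and 4, for almost all weights on a connected graph of degree at most $r$, the limiting estimates at almost any $r$ times reveal every link between nodes with different undetectable subspaces, given the degree bound. A plant matrix $\operatorname{diag}(1,2,3)$ with sensors $(0,1,1)$, $(1,0,1)$ and $(1,1,0)$ is an example.

### 5.3 The Least Number of Coupling Matrices

Suppose that a designer assigns rank-one coupling matrices, with $n\ge2$, in order to monitor a connected graph $\mathcal G$. Let $\Gamma(X)$ be the set of neighbors of $X\subset\mathcal N$, and put

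$$\beta(\mathcal G)=\max\left\{\frac{|X|}{|\Gamma(X)|}:\ X\ne\emptyset\text{ contains no two adjacent vertices}\right\}.$$

**Corollary 4.** The least number of different rank-one coupling matrices that can make almost all weights on $\mathcal G$ identifiable, in the sense of Definition 1, is

$$m^*=\max\{3,\ 1+\lceil\beta(\mathcal G)\rceil\}.$$

*Proof.* Sections 4.1 and 4.4 exclude one or two kinds. With $m\ge3$ kinds, Theorem 3 requires a matching of each kind into its complement. Each vertex is a partner in at most $m-1$ of these matchings, so $|X|\le(m-1)|\Gamma(X)|$ for every $X$. Thus $m\ge m^*$.

For the converse we use a theorem of Las Vergnas (1978) and Amahashi and Kano (1982). For an integer $s\ge2$, the vertices of a graph can be covered by disjoint stars, each with between $1$ and $s$ edges, if and only if deleting any vertex set $Y$ leaves at most $s|Y|$ isolated vertices.

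The isolated vertices form an independent set $X$ with $\Gamma(X)\subset Y$, so the condition holds for $s=m^*-1$. Give the vertices of each star different kinds out of $m^*$ available ones. Since $N\ge3$, at least three kinds can be used in total. Pair each vertex with a neighbor in its own star. Vertices of the same kind lie in different stars, so this matches each kind into its complement. Theorem 3 applies. ∎

Three matrices are therefore enough for every connected regular graph, while a star needs $N$.

### 5.4 A Remark on Finite Coupling Gain

Let $\mathcal L$ be identifiable, and take $r=N-1$ samples as in Theorem 4(i). The solutions of (6), over all real symmetric weights, then form a line. Indeed, adding a small multiple of any solution to $\mathcal L$ gives an admissible solution.

Replace $\xi(t_l)$ in (6) by the actual state of (1a) at time $t_l$. The coefficient matrix converges as $k\to\infty$. Hence the unit vector that minimizes the residual converges, up to sign, to the normalized vector of true weights. The gain needed for a given accuracy depends on the network and on the samples.

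## 6. Conclusion

We have described exactly what the limiting solution retains of an undirected graph. For proper nonzero kernels in general position, it retains nothing or everything up to scale. For rank-one couplings of at least three kinds and almost all weights, it loses, besides the scale, only what the matching deficiencies $d_a$ measure.

Two questions remain open here. One is a combinatorial criterion without Assumption 2, for instance for nested kernels, where Theorem 1 gives only a linear-algebraic test. The other is the conditioning of (6) in large networks with noisy samples.

## Appendix A. Proofs

### A.1 Proof of Theorem 1

Every $\ell\in1_N^\perp$ has the form $\ell=\mathcal Lu$. For $x\in\mathcal V$ and $y=\mathbf Lx$, symmetry of $\mathcal L$ gives $\sum_i\ell_ix_i=\sum_iu_iy_i$. By Proposition 1, $y$ ranges over $\mathcal Y$. Proposition 2 therefore gives

$$\mathcal R_j(\mathcal L)=\Big\{\ell\in1_N^\perp:\ B_j\sum_i\ell_ix_i=0\ \text{ for all }x\in\mathcal V\Big\}.\tag{7}$$

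The right side depends only on $\mathcal V$, so (i) implies (ii). Since $\mathcal L'\mathbf e_j\in\mathcal R_j(\mathcal L')$, (ii) implies (iii). By (7), condition (iii) says that $\mathbf{BL}'x=0$ for all $x\in\mathcal V$. Proposition 1(ii) then gives (i). ∎

### A.2 Proof of Theorem 2

In this and the next subsection, "block diagonal" refers to the kinds, and $\mathbb R^N$ carries the inner product $u^TDv$. The operators $P$ and $E_a$ are self-adjoint for this product, so they also preserve $\mathcal O^\perp$.

Let $j\in\mathcal C_a$. Each other $i\in\mathcal C_a$ has $B_j\mathcal Z_i=\{0\}$, so it forms a cell of $\mathcal P_j$. By Assumption 2, the remaining cell is $\mathcal N\setminus\mathcal C_a$. Hence $\mathcal R_j(\mathcal L)=\operatorname{im}(\mathcal LE_a)$. By Theorem 1, an admissible $\mathcal L'$ is equivalent to $\mathcal L$ exactly when

$$\mathcal L'=\mathcal LS\quad\text{for some block diagonal }S.\tag{8}$$

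The diagonal blocks of (8) give $S=D^{-1}D'$. Thus (8) is equivalent to $\mathcal L'D'^{-1}=\mathcal LD^{-1}$, and, after transposition, to $P'=P$.

Assume (8). Both $DP$ and $D'P$ are symmetric, so

$$SP=D^{-1}P^TD'=PS.$$

Also $\mathcal LS1_N=0$, so $S1_N=\gamma1_N$. Here $\gamma>0$ because $D$ and $D'$ are positive definite. Since $S$ commutes with $P$ and with every $E_a$,

$$S=\gamma I_N\quad\text{on }\mathcal O.\tag{9}$$

If $\mathcal O=\mathbb R^N$, this proves identifiability.

Otherwise, let $J\ne0$ be the orthogonal projection onto $\mathcal O^\perp$. It commutes with $P$ and with every $E_a$. Hence it is block diagonal, and $\mathcal LJ=J^T\mathcal LJ$ is positive semi-definite and annihilates $1_N$. So $\mathcal L(I_N+J)$ is admissible, and it is equivalent to $\mathcal L$ by (8). We have $\mathcal LJ\ne0$ because $\ker\mathcal L\subset\mathcal O$, while $\mathcal LJ\chi_1=0\ne\mathcal L\chi_1$. Thus $\mathcal L(I_N+J)$ is not a multiple of $\mathcal L$. ∎

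### A.3 Proof of Theorem 3

The main task is to show that $P$ vanishes on $\mathcal O^\perp$ for generic weights. We do this by showing that a certain rational function of the weights is constant.

**Step 1: a determinant.** Regard the weights $\alpha_e$, $e\in\mathcal E$, as indeterminates. Let $\mathcal O_{\mathbb F}$ be the subspace $\mathcal O$ formed over the field $\mathbb F=\mathbb R(\alpha)$. Let $\rho\in\mathbb F$ be the determinant of the map induced by $I_N-P$ on $\mathbb F^N/\mathcal O_{\mathbb F}$, with $\rho=1$ if this quotient is zero.

Choose a basis of $\mathcal O_{\mathbb F}$ that starts with $1_N$ and consists of products of $P,E_1,\dots,E_m$ applied to $1_N$. Complete it by unit vectors to a basis of $\mathbb F^N$. Call positive weights *regular* if this basis stays independent when they are substituted. This excludes only a proper algebraic set. For regular weights, the first part is a basis of $\mathcal O$, and $\rho$ evaluates to the determinant of $I_N-P$ on $\mathcal O^\perp$.

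The space $\mathcal O^\perp$ is the direct sum of the spaces $E_a\mathcal O^\perp$, and $E_aPE_a=0$. Therefore

$$\operatorname{tr}\big(P|_{\mathcal O^\perp}\big)=0.\tag{10}$$

The eigenvalues of $I_N-P=D^{-1}\mathcal L$ on $\mathcal O^\perp$ are thus positive with mean $1$. By the inequality of arithmetic and geometric means, their product is $1$ only if all of them equal $1$. Since $P$ is self-adjoint, it then vanishes on $\mathcal O^\perp$. So it suffices to prove that $\rho=1$ in $\mathbb F$.

**Step 2: the possible factors of $\rho$.** For a connected multigraph, let $\tau$ denote the sum, over its spanning trees, of the product of their edge weights. Put $\mathcal G_0=\mathcal G$. For $a\ge1$, obtain $\mathcal G_a$ from $\mathcal G$ by merging all vertices outside $\mathcal C_a$ into one and deleting loops. The matrix-tree theorem gives

$$\operatorname{adj}\mathcal L=\tau(\mathcal G_0)\,1_N1_N^T,\qquad\det D=\prod_{a=1}^m\tau(\mathcal G_a).$$

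Let $\mathbb A$ be the ring obtained from $\mathbb R[\alpha]$ by inverting $\tau(\mathcal G_0),\dots,\tau(\mathcal G_m)$. It has unique factorization, so it is integrally closed in $\mathbb F$.

The matrix $M_a=I_N-P+\chi_a\chi_a^TD$ has entries in $\mathbb A$. Since $\chi_a\in\mathcal O_{\mathbb F}$, it preserves $\mathcal O_{\mathbb F}$ and induces the same map as $I_N-P$ on the quotient. Hence

$$\rho\cdot\det\big(M_a|_{\mathcal O_{\mathbb F}}\big)=\frac{\det(\mathcal L+D\chi_a\chi_a^TD)}{\det D}=\frac{\tau(\mathcal G_0)}{\det D}\,c_a^2,$$

where $c_a=1_N^TD\chi_a$ is the total weight of the edges leaving $\mathcal C_a$. Both factors on the left lie in $\mathbb F$ and are products of eigenvalues of $M_a$. They are therefore integral over $\mathbb A$, and so belong to $\mathbb A$. Thus $\rho$ divides $c_a^2$ in $\mathbb A$ for every $a$.

We now use $m\ge3$. Take an edge joining two kinds, let $a$ be one of them, and let $b$ be a third kind. The edge occurs in $c_a$ but not in $c_b$, so these nonzero linear forms are coprime. It follows that $\rho$ is a unit of $\mathbb A$.

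The *blocks* of a multigraph are the classes of edges under the relation of being equal or lying on a common cycle. Two parallel edges count as a cycle. The polynomial $\tau$ is the product of the polynomials $\tau(H)$ of the blocks $H$.

Each $\tau(H)$ is irreducible, as is well known (see Choe et al., 2004). Indeed, it has degree one in each variable, so a factorization would split the edges into two nonempty sets. The factors are homogeneous, so all spanning trees would contain equally many edges from the first set. Exchanging an edge from the first set for one from the second, along a common cycle, contradicts this.

Consequently,

$$\rho=c\prod_{a=0}^m\ \prod_{H\text{ block of }\mathcal G_a}\tau(H)^{\nu_a(H)}\tag{11}$$

with a real $c\ne0$ and integers $\nu_a(H)$. Fix any such representation. Write $\nu_a(e)$ for the exponent of the block of $\mathcal G_a$ that contains $e$, and put $\nu_a(e)=0$ if there is none.

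**Step 3: weights for which $\rho$ tends to one.** Choose a spanning tree $T$ of $\mathcal G$ and an edge $e_*\in T$ joining different kinds. For each vertex $i$, let $\pi(i)$ be the first edge on the path in $T$ from $i$ to $e_*$. Put $\pi(i)=e_*$ for both ends of $e_*$.

Choose rationally independent numbers $s_e>0$ that increase along $T$ away from $e_*$ and are larger outside $T$ than anywhere on $T$. Set $\alpha_e=\varepsilon^{s_e}$ and let $\varepsilon\to0^+$. Different monomials become different powers of $\varepsilon$. In particular, these weights are regular for small $\varepsilon$.

The edge $\pi(i)$ dominates all other edges at $i$, so the random walk follows it with probability tending to one. Thus $P$ converges to the matrix of the following map: from $i$, follow the edges $\pi(\cdot)$ until the kind changes. The only periodic orbit of this map consists of the two ends of $e_*$. Hence the eigenvalues of $P$ tend to $1,-1,0,\dots,0$.

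The eigenvalue $1$ belongs to $1_N\in\mathcal O$. By (10), for small $\varepsilon$ the eigenvalue near $-1$ cannot belong to $\mathcal O^\perp$ either. Therefore $\rho\to1$.

We next compute the same limit from (11). The dominant spanning tree of $\mathcal G_0$ is $T_0:=T$. For $a\ge1$, the set $T_a:=\{\pi(i):i\in\mathcal C_a\}$ is a spanning tree of $\mathcal G_a$, since following these edges eventually leads out of $\mathcal C_a$. It is the dominant one. Indeed, every spanning tree, oriented toward the merged vertex, assigns one incident edge to each $i\in\mathcal C_a$, and $\pi(i)$ is the heaviest choice.

The dominant monomial of $\tau(H)$, for a block $H$ of $\mathcal G_a$, is therefore the product of the weights in $H\cap T_a$. Since $\rho\to1$ and the $s_e$ are rationally independent, we obtain

$$c=1,\qquad\sum_{a\ge0:\ e\in T_a}\nu_a(e)=0\quad\text{for every edge }e.\tag{12}$$

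This holds for every choice of $T$ and $e_*$, and for every representation (11).

**Step 4: the exponents vanish.** For $a\ge1$, call a path $v_0v_1\cdots v_l$ of $\mathcal G$ a *passage through* $\mathcal C_a$ if $l\ge2$, its inner vertices lie in $\mathcal C_a$, and its two distinct ends do not. A passage becomes a cycle in $\mathcal G_a$, so it lies in a single block $H$.

Extend the passage to a spanning tree $T$, and let $e=v_{l-1}v_l$. For $e_*=e$ we have $e=\pi(v_{l-1})=\pi(v_l)$. For $e_*=v_0v_1$, the only vertex $i$ with $\pi(i)=e$ is $v_l$. Subtracting the two instances of (12) gives $\nu_a(H)=0$.

Now let $H$ be a block of $\mathcal G_a$ that contains no passage. Every cycle of $\mathcal G_a$ is a passage or a cycle of $\mathcal G$, so the cycles in $H$ are cycles of $\mathcal G$. Conversely, a cycle of $\mathcal G$ through an edge of $H$ has at most one vertex outside $\mathcal C_a$, since otherwise that edge would lie on a passage. It is therefore a cycle of $\mathcal G_a$ and lies in $H$. Thus $H$ is also a block of $\mathcal G$, with the same cycles and the same polynomial $\tau(H)$.

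We conclude that $\rho$ has a representation (11) that involves only blocks of $\mathcal G_0$. For this representation, (12) gives $\nu_0(e)=0$ for all $e\in T$. Every block meets $T$, so $\rho=1$.

**Step 5: the equivalence class.** By (4), $\mathcal U_a=\operatorname{im}E_a\cap\ker P$. For regular weights, Steps 1–4 show that $P$ vanishes on $\mathcal O^\perp$. Hence $\mathcal O^\perp\subset\mathcal U:=\bigoplus_a\mathcal U_a$.

Conversely, $\mathcal U$ is invariant under $P$ and all $E_a$. It is orthogonal to $1_N$, because $P1_N=1_N$ and $P\mathcal U=\{0\}$. Thus $\mathcal O\subset\mathcal U^\perp$, and so $\mathcal O^\perp=\mathcal U$.

The space $\mathcal U_a$ can be identified with the kernel of the submatrix of $\mathcal L$ with rows outside $\mathcal C_a$ and columns in $\mathcal C_a$. The nonzero entries of this submatrix are distinct indeterminates, up to sign. Its generic rank is therefore the size of a largest matching. After excluding another proper algebraic set, we have $\dim\mathcal U_a=d_a$.

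Let $\mathcal L'=\mathcal LS$ be equivalent to $\mathcal L$. The operator $S-\gamma I_N$ is self-adjoint and block diagonal, and it vanishes on $\mathcal O$ by (9). It therefore equals $\sum_aU_aX_aU_a^TD$ with symmetric $X_a$. Since $DU_a=\mathcal LU_a$, this gives (5). Conversely, every admissible matrix (5) satisfies (8).

The sum in (5) is block diagonal, which proves (i). The matrix $\mathcal L$ is not block diagonal and each $\mathcal LU_a$ has full column rank. So $\mathcal L'$ determines $\gamma$ and the $X_a$. All parameters near $\gamma=1$, $X_a=0$ give admissible matrices. This proves (ii) and (iii). ∎

### A.4 Proof of Theorem 4

(i) Fix $j$ and a set $K\subset\mathcal N\setminus\{j\}$ with $|K|\le r$. Consider the equation

$$B_j\sum_{i\in K}\alpha'_{ji}\big(\xi_i(t)-\xi_j(t)\big)=0.$$

Let $\Lambda_l\subset\mathbb R^K$ be its solution space for $t=t_1,\dots,t_l$, and let $\Lambda_\infty$ be its solution space for all $t\in\mathcal I$.

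If $\Lambda_l\ne\Lambda_\infty$, a vector in the difference makes the left side a nonzero analytic function of $t$. Then $\dim\Lambda_{l+1}<\dim\Lambda_l$ for almost every $t_{l+1}$. Since $\dim\Lambda_0\le r$, Fubini's theorem gives $\Lambda_r=\Lambda_\infty$ for almost all $(t_1,\dots,t_r)$. This holds simultaneously for the finitely many pairs $(j,K)$.

For such times, a solution $\mathcal L'$ of (6) with degrees at most $r$ satisfies $\mathbf{BL}'\xi(t)=0$ on $\mathcal I$. The matrix $\mathbf{BL}'$ also annihilates $\mathcal S$. Richness gives $\mathcal V\subset\mathcal V'$, and Proposition 1 gives equivalence. The converse holds because $\xi(t)\in\mathcal V$.

(ii) Let the columns of $Z_i$ be an orthonormal basis of $\mathcal Z_i$. Put $Z=\operatorname{diag}(Z_1,\dots,Z_N)$ and $z=Z^T\xi\in\mathbb R^q$.

If $x\in\mathcal V$ and $Z^Tx=0$, then each $x_i$ is orthogonal to $(\mathbf Lx)_i\in\mathcal Z_i$. Hence $x^T\mathbf Lx=0$ and $x\in\mathcal S$. So an analytic $\xi$ is rich whenever the values of $z$ span $\mathbb R^q$. If $q=0$ there is nothing more to prove. Otherwise, since the solution of (2) is analytic, also at $t=0$, it suffices that

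$$w=\det\big[z(0),\ \dot z(0),\ \dots,\ z^{(q-1)}(0)\big]\ne0.$$

The function $w$ is analytic in $x(0)$ and polynomial in $\mathbf A=\operatorname{diag}(A_1,\dots,A_N)$. Differentiating (2) shows by induction that $\xi^{(l)}(0)$ has degree at most $l$ in $\mathbf A$, and that its part of degree $l$ is $(\Pi\mathbf A)^l\Pi x(0)$. Hence the part of $w$ of degree $q(q-1)/2$ is the value of $w$ for $g_1=\dots=g_N=0$.

To see that this part is not identically zero, take $\mathbf A=Z\Delta Z^T$, where $\Delta$ is diagonal with distinct entries, and take $x(0)=Z1_q$. Since $Z^T\mathbf B=0$, we have $Z^T\Pi=Z^T$. With all $g_i=0$ this gives $z^{(l)}(0)=\Delta^l1_q$, so the part in question is a nonzero Vandermonde determinant.

Thus $w$ is a nonzero analytic function of $(A_1,\dots,A_N,x(0))$, and its zero set has measure zero. ∎

## References

Amahashi, A., and Kano, M. (1982). On factors with given components. *Discrete Mathematics*, 42, 1–6.

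Blackwell, D., and Koopmans, L. (1957). On the identifiability problem for functions of finite Markov chains. *Annals of Mathematical Statistics*, 28, 1011–1015.

Chen, L., Lu, J., and Tse, C. K. (2009). Synchronization: an obstacle to identification of network topology. *IEEE Transactions on Circuits and Systems II*, 56, 310–314.

Choe, Y.-B., Oxley, J. G., Sokal, A. D., and Wagner, D. G. (2004). Homogeneous multivariate polynomials with the half-plane property. *Advances in Applied Mathematics*, 32, 88–187.

Hendrickx, J. M., Gevers, M., and Bazanella, A. S. (2019). Identifiability of dynamical networks with partial node measurements. *IEEE Transactions on Automatic Control*, 64, 2240–2253.

Ito, H., Amari, S., and Kobayashi, K. (1992). Identifiability of hidden Markov information sources and their minimum degrees of freedom. *IEEE Transactions on Information Theory*, 38, 324–333.

Khalil, H. K. (2002). *Nonlinear Systems*, 3rd ed. Prentice Hall.

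Kim, J., Yang, J., Shim, H., Kim, J.-S., and Seo, J. H. (2016). Robustness of synchronization of heterogeneous agents by strong coupling and a large number of agents. *IEEE Transactions on Automatic Control*, 61, 3096–3102.

Lampert, M., Grün, D., and Scholtes, I. (2026). Single-snapshot inference of network couplings from universal dynamics at relative equilibrium. arXiv:2607.18977.

Las Vergnas, M. (1978). An extension of Tutte's 1-factor theorem. *Discrete Mathematics*, 23, 241–255.

Lee, J. G., and Shim, H. (2020). A tool for analysis and synthesis of heterogeneous multi-agent systems under rank-deficient coupling. *Automatica*, 117, 108952.

Lee, J. G., and Shim, H. (2021). Design of heterogeneous multi-agent system for distributed computation. arXiv:2101.00161.

Lin, C.-T. (1974). Structural controllability. *IEEE Transactions on Automatic Control*, 19, 201–208.

Menara, T., Bassett, D. S., and Pasqualetti, F. (2019). Structural controllability of symmetric networks. *IEEE Transactions on Automatic Control*, 64, 3740–3747.

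Oxley, J. (2011). *Matroid Theory*, 2nd ed. Oxford University Press.

Panteley, E., and Loría, A. (2017). Synchronization and dynamic consensus of heterogeneous networked systems. *IEEE Transactions on Automatic Control*, 62, 3758–3773.

Timme, M., and Casadiego, J. (2014). Revealing networks from dynamics: an introduction. *Journal of Physics A*, 47, 343001.

van Waarde, H. J., Tesi, P., and Camlibel, M. K. (2021). Topology identification of heterogeneous networks: identifiability and reconstruction. *Automatica*, 123, 109331.

Wai, H.-T., Scaglione, A., and Leshem, A. (2016). Active sensing of social networks. *IEEE Transactions on Signal and Information Processing over Networks*, 2, 406–419.
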